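\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\one{\mathbf{1}}
\def\cX{\mathcal{X}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\bpi{\bm{\pi}}
\def\GT{\widehat{M}_0^{\text{GT}}}
\def\wh{\widehat}

\title{Why does Good-Turing work for rank-2 Markov samples?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Good-Turing (GT) estimator uses the proportion of singletons in a sample to estimate the probability of the unseen letters. For $n$ samples of a rank-2 Markov chain with spectral gap $\beta$, Chandra, Thangaraj and Rajaraman bounded the minimax squared-error risk of this problem between $c/(n\beta)$ and $O(1/(n\beta^5))$, provided $\beta$ is not too small. In this work, we give a short and elementary proof of a stronger statement. A rank-2 chain has a hidden two-state chain, and given the hidden path its samples are independent, with at most four distinct distributions. A leave-one-out argument and a geometric series then bound the risk of GT by $50/(n\beta)$ for every $n$ and every $\beta\in(0,2]$. A single two-point construction shows that GT is minimax optimal up to a constant throughout this range.
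\end{abstract}

\section{Introduction}
A finite sample from a large alphabet usually leaves many letters unseen, and their total probability is known as the \emph{missing mass}. The classical estimate of it is that of Good and Turing \cite{Good}. On i.i.d.\ samples, the GT estimator has mean-squared error (MSE) $O(1/n)$ whatever the alphabet, and no estimator has a better worst-case rate \cite{RTS}.

For Markov samples GT can be inconsistent, as it is on sticky chains \cite{Sticky,WingIt}. Chandra, Thangaraj and Rajaraman \cite{CTR} showed that it keeps the $1/n$ rate when the transition probability matrix (t.p.m.) has rank 2. Their proof expands the MSE over pairs of letters. For each pair, it requires the spectral decomposition of the t.p.m.\ with two columns set to zero. Later work treats general mixing chains by changing the estimator. Pananjady, Muthukumar and Thangaraj \cite{WingIt} delete a window around each sample and obtain the rate $t_{\rm mix}/n$ up to a logarithm, which Skorski \cite{Skorski} removes using buffered blocks. Both analyses rest on approximate independence of distant samples, and both estimators are tuned to the mixing time $t_{\rm mix}$.

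We use exact conditional independence instead, and combine two known ideas. The first is that a nonnegative matrix of rank 2 has nonnegative rank 2 (see Cohen and Rothblum \cite{CR}). This turns the chain into a regime-switching source; occupancy problems for sources of that kind were studied in \cite{GKP}. The second is to bound the variance of a leave-one-out estimate by leaving out two samples. It goes back to Rogers and Wagner \cite{RW}, was applied to i.i.d.\ missing mass by Chatterjee (see Maurer \cite[Theorem 2.1]{Maurer}), and is used for blocks in \cite{Skorski}. We prove both facts in the form needed here.

\section{Missing stationary mass of a rank-2 chain}
Let $P$ be a t.p.m.\ on a finite alphabet $\cX$, with stationary distribution $\bpi$. We write $X^n\sim\text{Markov}(P,\bpi)$ for the chain $X_1,\ldots,X_n$ started from $\bpi$. Indicators are written $I(\cdot)$, and $\one$ is the all-ones column vector. Let $U\triangleq\cX\setminus\{X_1,\ldots,X_n\}$ be the set of unseen letters, and let $\phi_1$ count the letters seen exactly once. The \emph{missing stationary mass} and its GT estimate are
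\[
M_0(\bpi,X^n)\triangleq\bpi(U)=\sum_{x\in U}\pi_x,\qquad \GT(X^n)\triangleq\frac{\phi_1}{n}.
\]
A class $\cP$ of chains, with no restriction on alphabet size, has minimax risk
\[
R_n^*(\cP)\triangleq\inf_{\wh M_0}\ \sup_{(P,\bpi)\in\cP}E\big[(\wh M_0(X^n)-M_0(\bpi,X^n))^2\big].
\]

If $P$ has rank at most 2, its eigenvalues are $1,\lambda,0,\ldots,0$ with $\lambda\in[-1,1]$, and its spectral gap is
\[
\beta\triangleq1-\lambda=2-\operatorname{tr}P.
\]
We assume $\beta>0$. Let $\cP_{2,\beta}$ consist of the diagonalizable t.p.ms of rank at most 2 with gap $\beta$. Their rank is exactly 2 unless $\beta=1$, which, as in \cite{CTR}, is the i.i.d.\ case. Let $\cP_\beta\supseteq\cP_{2,\beta}$ be the class of all chains with gap $\beta$. The main result of \cite{CTR}, their Theorem 4, is that
\begin{align}
R_n^*(\cP_{2,\beta})&\le O(1/(n\beta^5))&&\text{for }\beta\ge\big(160\ln n/(n-5)\big)^{1/3},\label{eq:old_ub}\\
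R_n^*(\cP_\beta)\ge R_n^*(\cP_{2,\beta})&\ge c/(n\beta)&&\text{for large enough }n,\label{eq:old_lb}
\end{align}
with \eqref{eq:old_ub} attained by GT.

Our main contribution is a short proof of \eqref{eq:old_ub} and \eqref{eq:old_lb}, which also replaces $\beta^5$ by $\beta$ and drops the restriction on $\beta$. As a by-product, we sharpen the rank-2 bias bound of \cite{CTR}.

\section{Main Results}

\subsection{GT estimator for independent samples}
We begin with independent samples drawn from a few different distributions. The following lemma says that GT then estimates the missing mass of their average.

\begin{lemma}\label{lem:indep}
Let $X_i\sim q_i$, $1\le i\le n$, be independent, with at most $k$ distinct distributions among the $q_i$. Then
\begin{equation}\label{eq:indep}
\phi_1-\sum_{i=1}^nq_i(U)=D+V,
\end{equation}
where $E[D]=0$, $E[D^2]\le5n/4$ and $0\le V\le\min\{k,n\}$.
\end{lemma}
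\begin{proof}
Section \ref{sec:indep}.
\end{proof}

\subsection{Rank-2 Markov chains}
A rank-2 chain reduces to this setting, with $k=4$, once each sample is given a hidden label.

\begin{lemma}\label{lem:labels}
Let $P$ have rank at most 2 and gap $\beta\in(0,2]$. There are a set $\cT$ with $|\cT|\le4$, a positive distribution $p$ on $\cT$, and distributions $\mu_t$, $t\in\cT$, on $\cX$ for which the following holds. The chain $X^n\sim\textup{Markov}(P,\bpi)$ can be generated jointly with labels $T_1,\ldots,T_n$, each with marginal distribution $p$, so that:
\begin{enumerate}
\item Given $T^n$, the samples are independent and $X_i\sim\mu_{T_i}$.
\item The frequencies $\wh p_t\triangleq\frac1n\sum_iI(T_i=t)$ satisfy $E[(\wh p_t-p_t)^2]\le6p_t/(n\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Section \ref{sec:labels}.
\end{proof}

\subsubsection{Bias of GT estimator}
The bias bound in \cite[Theorem 3]{CTR} has order $1/(n\beta^3)$ and needs $\beta\ge(30\ln n/(n-3))^{1/2}$. The two lemmas improve it as follows. This result is not used for the minimax rate.

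\begin{theorem}\label{thm:bias}
For every $n\ge1$ and every $P$ of rank at most 2 with gap $\beta\in(0,2]$,
\[
\big|E[\GT(X^n)-M_0(\bpi,X^n)]\big|\le\frac{64}{n\beta}.
\]
\end{theorem}
\begin{proof}
Section \ref{sec:bias}.
\end{proof}

\subsubsection{Minimax rate}
\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\beta\in(0,2]$.
\begin{enumerate}
\item For every $P$ of rank at most 2 with gap $\beta$,
\begin{equation}\label{eq:ub}
E\big[(\GT(X^n)-M_0(\bpi,X^n))^2\big]\le\frac{50}{n\beta}.
\end{equation}
In particular, $R_n^*(\cP_{2,\beta})\le50/(n\beta)$.
\item The minimax risks satisfy
\begin{equation}\label{eq:lb}
R_n^*(\cP_\beta)\ge R_n^*(\cP_{2,\beta})\ge\frac{2^{-13}}{1+n\beta}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $1/\beta\le16/\beta^5$, \eqref{eq:ub} implies \eqref{eq:old_ub}. For $n\ge1/\beta$, \eqref{eq:lb} gives \eqref{eq:old_lb} with $c=2^{-14}$. The error of GT is also at most 1, so $R_n^*(\cP_{2,\beta})$ is within constant factors of $\min\{1,1/(n\beta)\}$, and GT attains this rate without knowing $\beta$.

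The upper bound is proved in Section \ref{sec:ub}. Lemma \ref{lem:indep} handles the large alphabet and involves no Markov chain, while the variance in Lemma \ref{lem:labels} is computed on a chain with two states. This separation removes the need for the perturbed eigenvalues and the division into light and heavy letters in \cite{CTR}. It also avoids the windows, total-variation decoupling errors and parameter choices in \cite{WingIt,Skorski}.

For comparison, the worst-case mixing time in $\cP_{2,\beta}$ has order $1/\min\{\beta,2-\beta\}$. So, when $\beta$ is bounded away from 2, the rate $1/(n\beta)$ also follows from \cite[Corollary 3]{Skorski}, for the block estimator defined there. That bound does not concern GT. It degenerates as $\beta\to2$, and so does not by itself give all of \eqref{eq:old_ub}.

The lower bound is proved in Section \ref{sec:lb} by Le Cam's two-point method \cite{Yu}. Following \cite{CTR}, we move mass from heavy letters to a large set of light ones. We compare the two missing masses on the same sample path, so no concentration of $M_0$ is required, and one construction serves for all $\beta$.

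\section{Conclusion and Future Directions}
On a rank-2 chain, GT estimates the missing mass of a random mixture of four distributions at the i.i.d.\ rate $1/n$, however slowly the chain mixes. The factor $1/\beta$ comes only from the fluctuation of the four mixture weights. For rank 3 and above, the nonnegative rank of a t.p.m.\ can exceed its rank, so a bound in terms of rank alone would need a substitute for Lemma \ref{lem:labels}. The constants in Theorem \ref{thm:main} have not been optimized.

\section{Proof of Theorem \ref{thm:main}, Upper bound}\label{sec:ub}
Take the labels of Lemma \ref{lem:labels}. Since $X_1\sim\bpi$ and $T_1\sim p$, we have $\bpi=\sum_tp_t\mu_t$. Conditionally on $T^n$, Lemma \ref{lem:indep} applies with $q_i=\mu_{T_i}$ and $k=4$. As $\frac1n\sum_iq_i=\sum_t\wh p_t\mu_t$, it gives
\begin{equation}\label{eq:split}
\GT-M_0=\frac Dn+\frac Vn+F,\qquad F\triangleq\sum_{t\in\cT}(\wh p_t-p_t)\,\mu_t(U).
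\end{equation}
The differences $\wh p_t-p_t$ sum to zero, so we may replace $\mu_t(U)$ in $F$ by $\mu_t(U)-\frac12\in[-\frac12,\frac12]$. The Cauchy--Schwarz inequality and $|\cT|\le4$ then give $F^2\le\sum_t(\wh p_t-p_t)^2$. Therefore
\[
E[(\GT-M_0)^2]\le3\,E\Big[\frac{D^2}{n^2}+\frac{V^2}{n^2}+F^2\Big]
\overset{(a)}{\le}3\Big(\frac5{4n}+\frac4n+\frac6{n\beta}\Big)
\overset{(b)}{\le}\frac{50}{n\beta},
\]
where $(a)$ uses the two lemmas, with $V^2\le4n$, and $(b)$ uses $\beta\le2$. This is \eqref{eq:ub}, and it remains to prove the lemmas.

\subsection{Proof of Lemma \ref{lem:indep}}\label{sec:indep}
Let $U_i$ be the set of unseen letters after the $i$-th sample is deleted. Call $i$ a \emph{singleton} if the letter $X_i$ occurs only once, that is, if $X_i\in U_i$. Then $U_i=U\cup\{X_i\}$ for singletons and $U_i=U$ otherwise. So \eqref{eq:indep} holds with
\[
D\triangleq\sum_{i=1}^nD_i,\qquad D_i\triangleq I(X_i\in U_i)-q_i(U_i),\qquad V\triangleq\sum_{i\text{ singleton}}q_i(X_i).
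\]
Singletons carry distinct letters, so the terms of $V$ that share a distribution add up to at most 1. Hence $0\le V\le\min\{k,n\}$. Given the samples other than $X_i$, the variable $D_i$ is a centered Bernoulli variable. Hence $E[D_i]=0$ and $E[D_i^2]\le1/4$.

For $i\ne j$, let $U_{ij}$ be the set of unseen letters after samples $i$ and $j$ are both deleted, and let $D_{ij}\triangleq I(X_i\in U_{ij})-q_i(U_{ij})$. Both $D_i$ and $D_{ij}$ average to zero over $X_i$, while $D_{ji}$ does not involve $X_i$. Thus $E[D_iD_{ji}]=E[D_{ij}D_{ji}]=0$, and by symmetry $E[D_jD_{ij}]=0$. It follows that $E[D_iD_j]=E[W_{ij}]$, where
\begin{align*}
W_{ij}&\triangleq(D_{ij}-D_i)(D_{ji}-D_j)\\
&=I(X_i,X_j\in U_{ij})\,\big(I(X_i=X_j)-q_i(X_j)\big)\big(I(X_i=X_j)-q_j(X_i)\big).
\end{align*}
The second line uses $U_i=U_{ij}\setminus\{X_j\}$ and $U_j=U_{ij}\setminus\{X_i\}$.

\medskip\noindent\textbf{Claim:} $\sum_{j\ne i}W_{ij}\le1$ for each $i$.
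\begin{proof}
If the letter $X_i$ occurs once, only singletons $j$ contribute. Each gives $q_i(X_j)q_j(X_i)\le q_i(X_j)$, and these letters $X_j$ are distinct. If $X_i$ occurs twice, only its other occurrence contributes, and it gives at most 1. If $X_i$ occurs more often, every term is zero.
\end{proof}

Summing over $i$ gives $E[D^2]\le n/4+n$, which proves Lemma \ref{lem:indep}.

\subsection{Proof of Lemma \ref{lem:labels}}\label{sec:labels}
\emph{Part 1.} The rows of $P$ span a space of dimension at most 2 and each sums to 1, so they lie on a line. Every row is therefore a convex combination of the two extreme rows, which may coincide. That is, $P=AB$ for row-stochastic matrices $A$ and $B$ of sizes $|\cX|\times2$ and $2\times|\cX|$. Let $Q\triangleq BA$ and $\nu\triangleq\bpi A$. Then $Q$ is a $2\times2$ t.p.m., and
\[
\nu B=\bpi,\qquad\nu Q=\nu,\qquad\operatorname{tr}Q=\operatorname{tr}P=1+\lambda.
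\]
Generate $Z_0,X_1,Z_1,\ldots,X_n,Z_n$, with $Z_i\in\{1,2\}$, from the joint distribution
\begin{equation}\label{eq:joint}
\nu_{z_0}\prod_{i=1}^nB_{z_{i-1}x_i}A_{x_iz_i}.
\end{equation}
Summing out the $z_i$ shows that $X^n\sim\text{Markov}(P,\bpi)$. Summing out the $x_i$ shows that $(Z_0,\ldots,Z_n)\sim\text{Markov}(Q,\nu)$.

Set $T_i\triangleq(Z_{i-1},Z_i)$. Its distribution is $p_{(a,b)}=\nu_aQ_{ab}$, and we let $\cT$ be the support of $p$. The labels determine the $Z_i$, and for fixed $z_0,\ldots,z_n$, \eqref{eq:joint} has one factor for each $x_i$. This proves part 1, with $\mu_{(a,b)}(x)\triangleq B_{ax}A_{xb}/Q_{ab}$.

\medskip\noindent\emph{Part 2.} The eigenvalues of $Q$ are $1$ and $\lambda\ne1$, so $(Q^l)_{ba}=\nu_a+\lambda^l(I(a=b)-\nu_a)$ for $l\ge0$, where $\lambda^0=1$. For $t=(a,b)$ and $l\ge1$,
\[
\Pr(T_i=T_{i+l}=t)-p_t^2=p_t\,(Q^{l-1})_{ba}\,Q_{ab}-p_t^2=p_t\,c_t\,\lambda^{l-1},
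\]
where $c_t\triangleq(I(a=b)-\nu_a)Q_{ab}\le1$. Summing these covariances,
\[
n^2E[(\wh p_t-p_t)^2]=np_t(1-p_t)+2p_tc_t\sum_{i=1}^{n-1}\frac{1-\lambda^{n-i}}{\beta}
\overset{(a)}{\le}np_t\Big(1+\frac4\beta\Big)\le\frac{6np_t}{\beta},
\]
where $(a)$ uses $0\le1-\lambda^{n-i}\le2$. This proves Lemma \ref{lem:labels}.

\section{Proof of Theorem \ref{thm:bias}}\label{sec:bias}
Letters with $\pi_x=0$ have $\mu_t(x)=0$ for all $t$, and we ignore them. For the others, let
\[
\wh\pi_x\triangleq\sum_t\wh p_t\mu_t(x),\qquad h_x\triangleq\frac{(\wh\pi_x-\pi_x)^2}{\pi_x},\qquad w_x\triangleq\sum_t\mu_t(x).
\]
Then $\sum_xw_x\le4$. By Cauchy--Schwarz, $h_x\le\sum_t\mu_t(x)(\wh p_t-p_t)^2/p_t$, so Lemma \ref{lem:labels} gives $\sum_xE[h_x]\le24/(n\beta)$.

Write $\Pr(x\in U\mid T^n)=\prod_i(1-\mu_{T_i}(x))=e^{-n\wh\pi_x}-\epsilon_x$. For numbers in $[0,1]$, we have $e^{-u}(1-u^2)\le1-u\le e^{-u}$ and $\prod_i(1-u_i^2)\ge1-\sum_iu_i^2$. Hence $0\le\epsilon_x\le1$ and
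\begin{equation}\label{eq:eps}
\wh\pi_x\epsilon_x\le\wh\pi_xe^{-n\wh\pi_x}\sum_i\mu_{T_i}(x)^2\le\frac{w_x}{n}(n\wh\pi_x)^2e^{-n\wh\pi_x}\le\frac{w_x}{n}.
\end{equation}
Since $F=\sum_x(\wh\pi_x-\pi_x)I(x\in U)$,
\begin{align*}
|E[F]|&\overset{(a)}{=}\Big|\sum_xE\big[(\wh\pi_x-\pi_x)(e^{-n\wh\pi_x}-e^{-n\pi_x}-\epsilon_x)\big]\Big|\\
&\overset{(b)}{\le}\sum_xE\big[h_x+|\wh\pi_x-\pi_x|\,\epsilon_x\big]
\overset{(c)}{\le}\sum_xE\Big[2h_x+\frac{w_x}n\Big]\le\frac{48}{n\beta}+\frac4n.
\end{align*}
Here $(a)$ follows by conditioning on $T^n$ and using $E[\wh\pi_x]=\pi_x$. For $(b)$, the function $e^{-nu}$ is convex and decreasing on $u\ge0$. Its steepest chord from $\pi_x$ is thus the one to 0, whose slope has magnitude at most $1/\pi_x$. For $(c)$, we use \eqref{eq:eps} and $|\wh\pi_x-\pi_x|\le h_x+\wh\pi_x$. The latter is clear when $\wh\pi_x\ge\pi_x$, and otherwise follows from $\pi_x-\wh\pi_x=h_x+\wh\pi_x(1-\wh\pi_x/\pi_x)$.

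By \eqref{eq:split}, $E[D]=0$ and $0\le V\le4$, the absolute bias is at most $8/n+48/(n\beta)\le64/(n\beta)$. This proves Theorem \ref{thm:bias}.

\section{Proof of Theorem \ref{thm:main}, Lower bound}\label{sec:lb}
We build a chain whose missing mass depends on the bias $\theta\in(0,1)$ of a coin that is tossed at most $1+n\beta$ times on average.

\medskip\noindent\emph{Construction.} Let $\gamma\triangleq\min\{\beta,1\}$ and $\gamma'\triangleq\max\{\beta,1\}$. Take three independent sequences:
\begin{itemize}
\item $C_1\sim\text{Bern}(\theta)$. At each later step the coin is tossed afresh with probability $\gamma$, and otherwise $C_i=C_{i-1}$.
\item The $L_i$ are i.i.d.\ uniform on $\{1,\ldots,2n\}$.
\item The $S_i$ form a stationary chain on $\{0,1\}$ that changes state with probability $\gamma'/2$. Its only role is to produce gaps above 1.
\end{itemize}
Then $X_i\triangleq(S_i,C_iL_i)$ is a stationary Markov chain, whose t.p.m.\ is the Kronecker product of those of its two coordinates. The factors have traces $2-\gamma'$ and $2-\gamma$, and each has at most two distinct rows. At least one of $\gamma,\gamma'$ equals 1, and the corresponding factor has rank 1. So the product has rank at most 2 and trace $2-\beta$. For $\beta\ne1$ it has the distinct nonzero eigenvalues $1$ and $1-\beta$, and for $\beta=1$ the chain is i.i.d. In both cases it is diagonalizable, and so lies in $\cP_{2,\beta}$.

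The stationary distribution puts mass $(1-\theta)/2$ on each of the two \emph{heavy} letters $(s,0)$, and mass $\theta/(4n)$ on each of the other, \emph{light}, letters. The expected number of tosses is $m\triangleq1+(n-1)\gamma\le1+n\beta$. Choose
\[
\theta_0=\tfrac12,\qquad\theta_1=\tfrac12+\delta,\qquad\delta\triangleq(32m)^{-1/2}.
\]
Let $\bpi_j$ be the stationary distribution and $\mathbb P_j$ the distribution of $X^n$ under $\theta_j$.

\medskip\noindent\emph{The chains are close.} The sample is a function of $S^n$, $L^n$, the times of the tosses and their outcomes. Only the outcomes depend on $\theta$. By data processing and the chain rule for KL divergence,
\[
D_{KL}(\mathbb P_1\|\mathbb P_0)\le m\,D_{KL}\big(\text{Bern}(\tfrac12+\delta)\,\|\,\text{Bern}(\tfrac12)\big)\overset{(a)}{\le}4m\delta^2=\tfrac18,
\]
where $(a)$ uses $\ln u\le u-1$. Pinsker's inequality, $\|\mathbb P_1-\mathbb P_0\|_{TV}\le\sqrt{D_{KL}(\mathbb P_1\|\mathbb P_0)/2}$, bounds the total variation distance by $1/4$. Let $\cE$ be the set of sequences $x^n$ whose first letter is heavy. Then
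\begin{equation}\label{eq:overlap}
\sum_{x^n\in\cE}\min\{\mathbb P_0(x^n),\mathbb P_1(x^n)\}\ge\mathbb P_0(\cE)-\|\mathbb P_1-\mathbb P_0\|_{TV}\ge\tfrac12-\tfrac14=\tfrac14.
\end{equation}

\medskip\noindent\emph{The missing masses differ.} A sequence $x^n\in\cE$ contains at least one heavy letter and at most $n$ light ones. Hence
\begin{equation}\label{eq:sep}
M_0(\bpi_1,x^n)-M_0(\bpi_0,x^n)=(\bpi_0-\bpi_1)(\{x_1,\ldots,x_n\})\ge\frac\delta2-n\cdot\frac{\delta}{4n}=\frac\delta4.
\end{equation}
For any estimator $\wh M_0$, the sum of its risks under the two chains is therefore
\[
\sum_{j=0}^1\sum_{x^n}\mathbb P_j(x^n)\big(\wh M_0(x^n)-M_0(\bpi_j,x^n)\big)^2\ge\frac14\cdot\frac12\Big(\frac\delta4\Big)^2=\frac{2^{-12}}{m},
\]
by \eqref{eq:overlap}, \eqref{eq:sep} and $(y-u)^2+(y-v)^2\ge(u-v)^2/2$. One of the two risks is thus at least $2^{-13}/(1+n\beta)$. Together with $\cP_{2,\beta}\subseteq\cP_\beta$, this gives \eqref{eq:lb} and finishes the proof of Theorem \ref{thm:main}.

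\end{document}
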